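\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Exact convergence rates for forward-backward dynamical systems with a strongly monotone sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the first and second order forward-backward dynamical systems built from a maximally monotone operator and a monotone $L$-Lipschitz continuous one, assuming only that their sum is $\rho$-strongly monotone. For both systems we determine the exact worst-case exponential rate, and thereby replace the known sufficient conditions for convergence by necessary and sufficient ones. The step size $\eta$ has to satisfy $\eta(L^2-\rho^2)<4\rho$. The second order system with damping $\gamma$ and relaxation $\lambda$ admits a step size that works for all such problems if and only if $\gamma^2>\lambda L^2/(L^2+\rho^2)$. For $L>\rho$ we also obtain the optimal parameters and rates in closed form. The proofs rest on a reduction of the nonlinear problem in a Hilbert space to linear problems in the plane.

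\section{Introduction and preliminaries}\label{sec1}

Let $\HH$ be a real Hilbert space and let $\rho,L>0$ be fixed. This paper is concerned with the inclusion
\begin{equation}\label{incl}
\mbox{find } x^*\in\HH \mbox{ such that } 0\in Ax^*+Bx^*.
\end{equation}
We call the pair $(A,B)$ \emph{admissible} if $A:\HH\rightrightarrows\HH$ is maximally monotone, $B:\HH\to\HH$ is monotone and $L$-Lipschitz continuous, and $A+B$ is $\rho$-strongly monotone. Neither $A$ nor $B$ has to be strongly monotone. For such a pair \eqref{incl} has exactly one solution $x^*$ (see \cite[Corollaries 20.25, 23.37 and 24.4]{BC}). For every step size $\eta>0$, it is the only zero of the \emph{residual}
$$R:=\id-J_{\eta A}\circ(\id-\eta B),\qquad\mbox{where } J_{\eta A}:=(\id+\eta A)^{-1}.$$

Our first object is the dynamical system
\begin{equation}\label{fo}
\left\{\begin{array}{l}
\dot x(t)+\lambda(t)R(x(t))=0\\
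x(0)=x_0.
\end{array}\right.
\end{equation}
Its gradient-projection version goes back to Antipin \cite{Ant} and Bolte \cite{Bol}. Abbas and Attouch \cite{AA} treated the sum of a subdifferential and a cocoercive operator.

The closest work to ours is that of Bo\c t and Csetnek \cite{BCs}, where $L$ is written as $1/\beta$. For admissible pairs and $0<\underline\lambda\le\lambda(t)\le\overline\lambda$, they proved exponential convergence under conditions which amount to
\begin{equation}\label{old}
\frac1\eta>L-\rho+\frac{\overline\lambda}{\underline\lambda}\cdot\frac{L^2}{4\rho}.
\end{equation}
When $A$ is a normal cone and $B$ is strongly monotone or strongly pseudomonotone, the range $\eta<2\rho/L^2$ appears in \cite{PP,HSV}, and the range $\eta<4\rho/L^2$ is used in \cite{Vuo,MPP}. The recent paper \cite{MPP} also carries the first order result of \cite{BCs} over to stochastic perturbations. For a subdifferential $A$ and a strongly monotone $B$, rates based on contraction estimates are given in \cite{HJ,DCGRB}. Tight contraction factors for the discrete method, under hypotheses imposed on each operator separately, can be found in \cite{GM}.

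Our second object is the dynamical system
\begin{equation}\label{so}
\left\{\begin{array}{l}
\ddot x(t)+\gamma(t)\dot x(t)+\lambda(t)R(x(t))=0\\
x(0)=u_0,\ \dot x(0)=v_0.
\end{array}\right.
\end{equation}
Systems of this kind governed by cocoercive operators were analyzed in \cite{AM,BCs2}. Attouch and Maing\'e \cite{AM} used planar rotations to examine the sharpness of their damping condition. For admissible pairs, it is shown in \cite{BCs} that $\|x(t)-x^*\|^2=O(e^{-t})$ under several coupled conditions on the parameters, which force $\gamma(t)>2$. Exponential rates for related second order systems are proved in \cite{Vuo} for variational inequalities, and in \cite{SEF} for a strongly monotone $A$ and a cocoercive $B$.

For admissible pairs, these results give sufficient conditions and one-sided estimates. We determine the worst case exactly.
\begin{itemize}
\item For \eqref{fo} we find the best possible rate in closed form, for every $\eta$ and every locally integrable $\lambda\ge0$. Convergence to $x^*$ holds for all admissible pairs if and only if $\int_0^\infty\lambda(t)\,dt=+\infty$ and
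\begin{equation}\label{step}
\eta(L^2-\rho^2)<4\rho.
\end{equation}
For $L>\rho$ and $\lambda\equiv1$, the optimal rate is $\rho^2/(L^2+\rho^2)$ (Theorem \ref{th1}).
\item For \eqref{so} we find the best possible rate and the exact region of convergence, for all positive constant parameters (Theorem \ref{th2}). Both are given by a maximum over an explicit compact subset of the plane. The rate remains exact for parameters with positive limits, which include all those allowed in \cite{BCs} (Theorem \ref{thvar} and Remark \ref{remold}).
\item We compute in closed form the threshold for the damping in \eqref{so} and, for $L\ge\rho$, the optimal step size, damping and rate (Theorem \ref{thtune}).
\end{itemize}

Describing an operator by a set of complex numbers is the idea behind the scaled relative graphs of Ryu, Hannah and Yin \cite{RHY}. Their calculus combines information on the individual operators, whereas here the hypothesis couples $A$ and $B$ at the same point and $R$ evaluates them at different points. The main new step is Lemma \ref{planar}. It overcomes this difficulty by using the whole segment between $x^*$ and $x-Rx$, together with a minimax argument. In Section \ref{sec3} we combine it with two known ideas: the hyperbolic convexity of scaled relative graphs (see \cite{CFS}) and the circle criterion for exponential stability (see \cite[Theorem 4]{Gan}).

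We close the section with some conventions. The terminology for monotone operators is that of \cite{BC}. Throughout, we write
$$\mu:=\eta\rho,\qquad \ell:=\eta L,\qquad \kappa:=L/\rho,$$
and we regard $\C$ as a real Hilbert space with inner product $\re(\xi\overline{\xi'})$. We will use two classical facts.
\begin{itemize}
\item[(F1)] If $A$ is maximally monotone, then $\overline{\dom A}$ is convex, and $J_{\varepsilon A}y\to y$ as $\varepsilon\downarrow0$ for every $y\in\overline{\dom A}$ (see \cite[Th\'eor\`eme 2.2]{Bre}).
\item[(F2)] If $K_1,K_2$ are nonempty compact convex subsets of Euclidean spaces and $\Phi:K_1\times K_2\to\R$ is affine in each variable, then $\max_{K_1}\min_{K_2}\Phi=\min_{K_2}\max_{K_1}\Phi$ (see \cite{Sio}).
\end{itemize}

\begin{definition}\label{defZ}
Let $D:=\{b\in\C:\re b\ge0,\ |b|\le\ell\}$ and
$$Z:=\left\{\frac{a+b}{1+a}:\ a\in\C,\ b\in D,\ \re a\ge0,\ \re(a+b)\ge\mu\right\}\cup\{1\}.$$
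\end{definition}

\begin{remark}\label{remZ}
(a) For $z=(a+b)/(1+a)$ we have $1-z=(1-b)/(1+a)$, which tends to $0$ as $|a|\to\infty$, uniformly in $b\in D$. Hence $Z$ is compact. Clearly $0\notin Z$.

(b) For each $z\in Z$ there is an admissible pair on $\C$ with $R\xi=z\xi$, which we call a \emph{planar pair} for $z$. For $z=(a+b)/(1+a)$, take $A\xi=a\xi/\eta$ and $B\xi=b\xi/\eta$. For $z=1$, let $A$ be the normal cone operator of $\{0\}$ and $B=0$.

(c) The choice $a=\mu+i(1/\kappa-\ell)$, $b=i\ell$ gives $a+b=(1-i\ell)i/\kappa$ and $1+a=(1-i\ell)(1+i/\kappa)$. Therefore
\begin{equation}\label{z0}
z_0:=\frac{1+i\kappa}{1+\kappa^2}\in Z\quad\mbox{for every }\eta>0.
\end{equation}

(d) Multiplying the identity $(a+b)(1-z)=(1-b)z$ by $1-\overline z$ and taking real parts, we get
\begin{equation}\label{Zineq}
\mu|1-z|^2\le\re z-|z|^2+\ell|z||1-z|\qquad\forall z\in Z.
\end{equation}
\end{remark}

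\section{Exact rates for first order dynamical systems}\label{sec2}

In this section $\lambda:[0,+\infty)\to[0,+\infty)$ is locally integrable and $\Lambda(t):=\int_0^t\lambda(s)\,ds$. A \emph{trajectory} of \eqref{fo} is a locally absolutely continuous function $x:[0,+\infty)\to\HH$ which satisfies the initial condition and, almost everywhere, the equation. As $R$ is Lipschitz continuous, the Cauchy-Lipschitz-Picard Theorem provides exactly one trajectory for each $x_0$.

We need two lemmas. The first interpolates between the monotonicity of $A$ (the case $\theta=0$) and the strong monotonicity of $A+B$ (the case $\theta=1$, on which the proofs in \cite{BCs} are based).

\begin{lemma}\label{segment}
Let $(A,B)$ be admissible, $p\in\HH$ and $u\in Ap$. Then
$$\big\langle u+B\big(x^*+\theta(p-x^*)\big),\,p-x^*\big\rangle\ge\theta\rho\|p-x^*\|^2\qquad\forall\theta\in[0,1].$$
\end{lemma}

\begin{proof}
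After a translation we have $x^*=0$, and by continuity we may assume that $0<\theta<1$. The point $y:=\theta p$ need not belong to $\dom A$, but by (F1) it belongs to its closure. Thus $y_\varepsilon:=J_{\varepsilon A}y\to y$ as $\varepsilon\downarrow0$. Since $w_\varepsilon:=(y-y_\varepsilon)/\varepsilon\in Ay_\varepsilon$, we have
$$\langle u-w_\varepsilon,p-y_\varepsilon\rangle\ge0\quad\mbox{and}\quad\langle w_\varepsilon+By_\varepsilon,y_\varepsilon\rangle\ge\rho\|y_\varepsilon\|^2.$$
Add these inequalities with the weights $\theta$ and $1-\theta$. The terms containing $w_\varepsilon$ sum to $\langle w_\varepsilon,y_\varepsilon-y\rangle=-\varepsilon\|w_\varepsilon\|^2\le0$, hence
$$\theta\langle u,p-y_\varepsilon\rangle+(1-\theta)\langle By_\varepsilon,y_\varepsilon\rangle\ge(1-\theta)\rho\|y_\varepsilon\|^2.$$
It remains to let $\varepsilon\downarrow0$ and to divide by $\theta(1-\theta)$.
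\end{proof}

The second lemma says that, seen from $x^*$, an admissible pair acts at each point like a planar one.

\begin{lemma}\label{planar}
Let $(A,B)$ be admissible and $\eta>0$. For every $x\in\HH$ there exists $z\in Z$ such that
\begin{equation}\label{gram}
\langle Rx,x-x^*\rangle=(\re z)\|x-x^*\|^2\quad\mbox{and}\quad\|Rx\|=|z|\,\|x-x^*\|.
\end{equation}
\end{lemma}

\begin{proof}
Assume again that $x^*=0$, and put $p:=x-Rx$. If $p=0$, take $z=1$. Otherwise let $n:=\|p\|$, $e:=p/n$ and $E:=\operatorname{span}\{x,p\}$. Let $\pi:\HH\to\C$ be the orthogonal projection onto $E$, followed by a real-linear isometry of $E$ into $\C$ which sends $e$ to $1$. Then
$$|\pi w|\le\|w\|\quad\mbox{and}\quad\langle w,y\rangle=\re(\pi w\,\overline{\pi y})\qquad\forall w\in\HH\ \forall y\in E.$$
Set $\xi:=\pi x$, so that $\pi(Rx)=\xi-n$.

Fix $s\in[0,n]$ and let $w_s:=\eta(Bx-B(se))$. Since $x-se\in E$, the assumptions on $B$ give $|\pi w_s|\le\ell|\xi-s|$ and $\re\big(\pi w_s\,\overline{(\xi-s)}\big)\ge0$. Hence
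\begin{equation}\label{bs}
\pi w_s=b_s(\xi-s)\quad\mbox{for some }b_s\in D.
\end{equation}
By the definition of the resolvent, $\eta^{-1}Rx-Bx\in Ap$. Lemma \ref{segment} with $\theta=s/n$ yields $\langle Rx-w_s,e\rangle\ge\mu s$, that is,
$$\re\xi-n\ge\Phi(s,b_s),\qquad\mbox{where }\Phi(s,b):=\mu s+\re\big(b(\xi-s)\big).$$
Thus $\max_{s\in[0,n]}\min_{b\in D}\Phi(s,b)\le\re\xi-n$. By (F2), there is a single $b\in D$ such that $\Phi(s,b)\le\re\xi-n$ for all $s\in[0,n]$.

Define $a\in\C$ by $(1+a)n=(1-b)\xi$. The last inequality becomes
$$n\re a\ge s(\mu-\re b)\qquad\forall s\in[0,n].$$
The choices $s=0$ and $s=n$ give $\re a\ge0$ and $\re(a+b)\ge\mu$. Consequently $z:=(a+b)/(1+a)\in Z$ and $\pi(Rx)=\xi-n=z\xi$. As $x$ and $Rx$ lie in $E$, this proves \eqref{gram}.
\end{proof}

\begin{theorem}\label{th1}
Let $\eta>0$ and $c:=\min_{z\in Z}\re z$. The following statements hold.
\begin{enumerate}
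\item[(i)] For every admissible pair and every $x_0\in\HH$, the trajectory of \eqref{fo} satisfies
\begin{equation}\label{rate1}
\|x(t)-x^*\|\le\|x_0-x^*\|\exp(-c\Lambda(t))\qquad\forall t\ge0.
\end{equation}
There is a planar pair for which equality holds for all $x_0$ and all $t$.
\item[(ii)] One has $c>0$ if and only if \eqref{step} holds. Hence all trajectories of all admissible pairs converge to $x^*$ if and only if \eqref{step} holds and $\Lambda(t)\to+\infty$.
\item[(iii)] With $\nu:=\frac12\big(\mu+\sqrt{\mu^2+4}\big)$ one has
$$c=\begin{cases}
\dfrac{1+2\mu-\sqrt{1+\ell^2}}{2(1+\mu)},&\mbox{if }\ell^2\le\mu(2+\mu),\\[3mm]
\dfrac12-\dfrac{1}{2\big(\mu+\sqrt{(1+\mu)^2-\ell^2}\big)},&\mbox{if }\mu(2+\mu)<\ell^2<\mu(2+\nu),\\[4mm]
\dfrac{1+\mu-\sqrt{1-2\mu+\ell^2}}{2},&\mbox{if }\ell^2\ge\mu(2+\nu).
\end{cases}$$
\item[(iv)] For every $\eta>0$ one has $c\le\rho^2/(L^2+\rho^2)$. If $L>\rho$, equality holds for $\eta=2\rho/(L^2-\rho^2)$.
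\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{planar}, the function $h(t):=\|x(t)-x^*\|^2$ satisfies
$$\dot h(t)=-2\lambda(t)\langle R(x(t)),x(t)-x^*\rangle\le-2c\lambda(t)h(t)$$
for almost every $t$. So $h\exp(2c\Lambda)$ is nonincreasing, which gives \eqref{rate1}. If $z\in Z$ and $\re z=c$, a planar pair for $z$ has the trajectories $x(t)=x_0\exp(-z\Lambda(t))$, and these give equality.

(ii) For $b\in D$ write $u:=\re b$ and $m:=\max\{\mu,u\}$. The conditions on $a$ in Definition \ref{defZ} read $\re a\ge m-u$. The corresponding numbers $1/(1+a)$, together with $0$, fill the closed disc whose center and radius both equal $1/(2(1+m-u))$. Since $1-z=(1-b)/(1+a)$, it follows that
\begin{equation}\label{cmax}
1-c=\max_{b\in D}\frac{1-u+|1-b|}{2(1+m-u)}.
\end{equation}
The quotient is less than $1$ exactly when $|1-b|<1+2m-u$. After squaring, this reads
\begin{equation}\label{btest}
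|b|^2<4m+(2m-u)^2.
\end{equation}
Since $2m-u\ge m\ge\mu$, inequality \eqref{btest} holds on all of $D$ if $\ell^2<4\mu+\mu^2$. If $\ell^2\ge4\mu+\mu^2$, it fails at $b=\mu+i\sqrt{\ell^2-\mu^2}\in D$. As $\ell^2<4\mu+\mu^2$ is the same as \eqref{step}, the first assertion is proved. The second follows from (i).

(iii) For fixed $u\in[0,\ell]$, the quotient in \eqref{cmax} is largest when $|b|=\ell$. In that case $|1-b|=w$, where $w=w(u):=\sqrt{1+\ell^2-2u}$. For $u\ge\mu$ the quotient decreases in $u$. Hence
$$1-2c=\max_{0\le u\le\min\{\mu,\ell\}}k(u),\qquad\mbox{where } k(u):=\frac{w-\mu}{1+\mu-u}.$$
In the interior of this interval, $k'(u)$ has the sign of
$$N(u):=w(w-\mu)-(1+\mu-u)=\tfrac12\big((w-\mu)^2-(1+\mu)^2+\ell^2\big).$$
The function $w$ is decreasing. By the second expression, $N$ is decreasing as long as $w>\mu$. By the first, $N$ is negative once $w\le\mu$. Thus $N$ changes sign at most once, and only from positive to negative.

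We have $N(0)=(w(0)+1)(w(0)-1-\mu)$, so $N(0)\le0$ if and only if $\ell^2\le\mu(2+\mu)$. In this case $k$ is maximal at $u=0$, which gives the first formula.

Otherwise $\ell>\mu$, and $N(\mu)=w(\mu)^2-\mu w(\mu)-1$. This number is nonnegative if and only if $w(\mu)\ge\nu$, which means $\ell^2\ge\mu(2+\nu)$ because $\nu^2=1+\mu\nu$. In this case $k$ is maximal at $u=\mu$, which gives the third formula.

In the remaining case $k$ is maximal at the zero of $N$. There $w=\mu+\sqrt{(1+\mu)^2-\ell^2}$ and $k=1/w$, which gives the second formula.

(iv) The inequality follows from \eqref{z0}. For the indicated step size we have $\mu=2/(\kappa^2-1)$ and $\ell^2=\mu(2+\mu)$. By (iii), $c=\mu/(2(1+\mu))=1/(1+\kappa^2)$.
\end{proof}

\begin{remark}
(a) If $L\le\rho$, every step size is allowed. If $L=1.1\rho$ and $\lambda$ is constant, then \eqref{old} bounds $\eta\rho$ by about $2.48$, and $\eta<4\rho/L^2$ bounds it by about $3.31$. The exact bound is about $19.05$.

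(b) For $L>\rho$ and $\lambda\equiv1$, optimizing the free parameters in \cite{BCs} gives the rate $\rho^2/(L+\rho)^2$ for $\|x(t)-x^*\|$. By Theorem \ref{th1}(iv) this is never the exact value, although it is asymptotically correct as $L/\rho\to\infty$.

(c) The flow need not be a strict contraction for any step size. Let $\HH=\R$, $L\ge\rho$, $Ax=\rho\max\{x-1,0\}$ and $Bx=\rho\min\{x,1\}$. Then $A+B=\rho\id$, while $R$ is constant on $[1,1+\mu]$. In particular, $x^*$ cannot be replaced in Lemma \ref{planar} by an arbitrary second point.
\end{remark}

We turn to the situation in which $B$ is \emph{$1/L$-cocoercive}, meaning that $L\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2$ for all $x,y\in\HH$. It covers the problem
\begin{equation}\label{opt}
\min_{x\in\HH}f(x)+g(x),
\end{equation}
with $f$ proper, convex and lower semicontinuous, $g$ convex with $L$-Lipschitz continuous gradient, and $f+g$ $\rho$-strongly convex. Indeed, $(\partial f,\nabla g)$ is admissible, and $\nabla g$ is $1/L$-cocoercive by the Baillon-Haddad Theorem (see \cite[Corollary 18.16]{BC}). Here $R=\id-\prox_{\eta f}\circ(\id-\eta\nabla g)$.

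Let $Z'\subseteq Z$ be defined like $Z$, with $D$ replaced by the disc $D':=\{b\in\C:|b|^2\le\ell\re b\}$.

\begin{theorem}\label{thco1}
For admissible pairs with a $1/L$-cocoercive $B$, and in particular for \eqref{opt}, estimate \eqref{rate1} holds with $c':=\min_{z\in Z'}\re z\ge c$ in place of $c$. Equality holds for a planar pair with a $1/L$-cocoercive $B$. Moreover, $c'>0$ if and only if $\eta(L-\rho)<4$.
\end{theorem}

\begin{proof}
In the proof of Lemma \ref{planar}, cocoercivity gives $|\pi w_s|^2\le\ell\re\big(\pi w_s\,\overline{(\xi-s)}\big)$, so that \eqref{bs} holds with $b_s\in D'$. Since $D'$ is compact and convex, the lemma holds with $Z'$. The planar pairs formed with $b\in D'$ have a $1/L$-cocoercive $B$. The first two assertions now follow as in Theorem \ref{th1}(i).

As before, $c'>0$ if and only if \eqref{btest} holds on $D'$. If $\ell<4+\mu$, then $|b|^2\le\ell m<4m+m^2$ on $D'$, which implies \eqref{btest}. If $\ell\ge4+\mu$, then \eqref{btest} fails at $b=\mu+i\sqrt{\ell\mu-\mu^2}\in D'$.
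\end{proof}

The extremal pairs are in general not subdifferentials, so we do not claim sharpness within the smaller class of problems \eqref{opt}.

\section{Exact rates for second order dynamical systems}\label{sec3}

For locally integrable $\gamma,\lambda:[0,+\infty)\to[0,+\infty)$, a \emph{trajectory} of \eqref{so} is a function $x$ such that $x$ and $\dot x$ are locally absolutely continuous, the initial conditions hold, and the equation holds almost everywhere. Writing \eqref{so} as a first order system in $\HH\times\HH$ shows that there is exactly one trajectory for each $(u_0,v_0)$.

We begin with constants $\gamma,\lambda>0$. Square roots of complex numbers are taken with nonnegative real part. Define
\begin{equation}\label{sigma}
d(z):=\re\sqrt{\gamma^2-4\lambda z}\quad\mbox{and}\quad\sigma=\sigma(\eta,\gamma,\lambda):=\frac12\Big(\gamma-\max_{z\in Z}d(z)\Big).
\end{equation}
From now on we write $z=X+iY$. If $\sqrt{\gamma^2-4\lambda z}=d+ih$, then $d^2-h^2=\gamma^2-4\lambda X$ and $dh=-2\lambda Y$. Hence $d(z)>0$ for $z\notin\R$. Moreover, for every $\delta>0$,
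\begin{equation}\label{sign}
S_\delta(z):=\delta^2-\gamma^2+4\lambda\Big(X-\frac{\lambda Y^2}{\delta^2}\Big)\quad\mbox{has the same sign as }\delta-d(z),
\end{equation}
because $S_\delta(z)=(\delta^2-d^2)(1+h^2/\delta^2)$.

The number $\sigma$ is the worst decay rate among planar pairs. The next lemma provides one quadratic Lyapunov function that certifies this rate for all admissible pairs.

\begin{lemma}\label{disc}
Let $\hat z$ maximize $d$ over $Z$, and let $\omega:=|\lambda\hat z-\gamma^2/4|^{1/2}$. Then $\omega>0$, $\gamma-2\sigma>0$, and for every admissible pair
$$\Big\|\lambda Rx-\Big(\frac{\gamma^2}4+\omega^2\Big)(x-x^*)\Big\|\le(\gamma-2\sigma)\,\omega\,\|x-x^*\|\qquad\forall x\in\HH.$$
\end{lemma}

\begin{proof}
We first show that $G:=\{(\re z,|z|^2):z\in Z\}$ is convex. Let $z_1,z_2\in Z$ and $\theta\in[0,1]$. The product of planar pairs for $z_1$ and $z_2$ is an admissible pair on $\C^2$. Applying Lemma \ref{planar} to it at the point $(\sqrt\theta,\sqrt{1-\theta})$, we obtain
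$$\theta(\re z_1,|z_1|^2)+(1-\theta)(\re z_2,|z_2|^2)\in G.$$

Put $\zeta:=\lambda z-\gamma^2/4$ and $\hat\zeta:=\lambda\hat z-\gamma^2/4$, and note that $d(z)^2=2(|\zeta|-\re\zeta)$. The set $Z$ contains a nonreal point (take $a=\mu+i$ and $b=0$). Therefore $\gamma-2\sigma=d(\hat z)>0$ and $\omega^2=|\hat\zeta|>0$.

The set $\{(\re\zeta,|\zeta|^2):z\in Z\}$ is an affine image of $G$, hence convex. On this set the function $(r,n)\mapsto\sqrt n-r$ is maximal at $(\re\hat\zeta,\omega^4)$, where it is differentiable. The first order optimality condition reads
$$\frac{|\zeta|^2-\omega^4}{2\omega^2}\le\re\zeta-\re\hat\zeta\qquad\forall z\in Z.$$
Consequently,
$$|\zeta-\omega^2|^2=|\zeta|^2-2\omega^2\re\zeta+\omega^4\le2\omega^2(\omega^2-\re\hat\zeta)=\omega^2d(\hat z)^2.$$
Finally, let $z$ be associated with $x$ by Lemma \ref{planar}. Expanding the square and using \eqref{gram}, we see that the norm to be estimated equals $|\zeta-\omega^2|\,\|x-x^*\|$.
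\end{proof}

\begin{theorem}\label{th2}
Let $\eta,\gamma,\lambda>0$ be constants, and let $\sigma$ and $\omega$ be as above. The following statements hold.
\begin{enumerate}
\item[(i)] For every admissible pair and all $u_0,v_0\in\HH$, the trajectory of \eqref{so} satisfies for every $t\ge0$
$$\|x(t)-x^*\|^2\le\Big(\|u_0-x^*\|^2+\frac1{\omega^2}\Big\|v_0+\frac\gamma2(u_0-x^*)\Big\|^2\Big)\exp(-2\sigma t).$$
\item[(ii)] Some planar pair has a trajectory with $\|x(t)-x^*\|=\exp(-\sigma t)$ for every $t\ge0$.
\item[(iii)] All trajectories of all admissible pairs converge to $x^*$ if and only if $\sigma>0$. This is equivalent to
$$\eta(L^2-\rho^2)<4\rho\quad\mbox{and}\quad\frac{\gamma^2}\lambda>\Theta:=\max_{z\in Z}\frac{(\im z)^2}{\re z}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Along the trajectory, put
$$y:=x-x^*,\qquad v:=\dot x+\frac\gamma2y,\qquad r:=\lambda Rx-\Big(\frac{\gamma^2}4+\omega^2\Big)y,$$
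and $V:=\|v\|^2+\omega^2\|y\|^2$. The system becomes
$$\dot y=v-\frac\gamma2y,\qquad\dot v=-\frac\gamma2v-\omega^2y-r.$$
By Lemma \ref{disc} and the inequality $2\omega\|v\|\|y\|\le V$, we get
\begin{equation}\label{lyap}
\dot V=-\gamma V-2\langle v,r\rangle\le-\gamma V+(\gamma-2\sigma)V=-2\sigma V.
\end{equation}
Thus $\omega^2\|y(t)\|^2\le V(t)\le V(0)\exp(-2\sigma t)$, which is the assertion.

(ii) The roots of $s^2+\gamma s+\lambda\hat z=0$ are
\begin{equation}\label{roots}
s_\pm:=\tfrac12\big(-\gamma\pm\sqrt{\gamma^2-4\lambda\hat z}\big),\quad\mbox{with }\re s_+=-\sigma\mbox{ and }\re s_-=-\sigma-d(\hat z).
\end{equation}
Take a planar pair for $\hat z$ and the trajectory $x(t)=\exp(s_+t)$.

(iii) The first assertion follows from (i) and (ii). By \eqref{sign} with $\delta=\gamma$,
\begin{equation}\label{parab}
\sigma>0\quad\Longleftrightarrow\quad\lambda Y^2<\gamma^2X\ \mbox{ for all }z\in Z.
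\end{equation}
The right-hand side says that $c>0$ and $\gamma^2>\lambda\Theta$. We conclude by Theorem \ref{th1}(ii).
\end{proof}

\begin{remark}
On the whole range \eqref{step} there is the explicit bound $\Theta\le\max\{2,\mu/c\}$, with $c$ as in Theorem \ref{th1}(iii). To see this, use the notation of \eqref{cmax} and let $\psi(b):=1+2m-u-|1-b|$. By \eqref{cmax}, $\psi\ge2c$ on $D$. If $u>\mu$, then $\psi(b)\ge u-\mu+\psi\big(\mu+i\sqrt{\ell^2-\mu^2}\big)$. So $\psi(b)\ge2c+m-\mu$ in all cases. Since $1/z=1+(1-b)/(a+b)$ and $\re(a+b)\ge m$, we obtain
$$\frac{X}{|z|^2}=\re\frac1z\ge\frac{\psi(b)}{2m}\ge\frac{2c+(m-\mu)}{2\mu+2(m-\mu)}\ge\min\Big\{\frac c\mu,\frac12\Big\}.$$
The bound follows from $Y^2\le|z|^2$.
\end{remark}

Next we let the damping and the relaxation vary in time. No monotonicity or differentiability is required of them.

\begin{theorem}\label{thvar}
Let $\eta>0$, and let $\gamma,\lambda:[0,+\infty)\to[0,+\infty)$ be locally integrable functions with finite limits $\gamma_*,\lambda_*>0$ as $t\to+\infty$. Put $\sigma:=\sigma(\eta,\gamma_*,\lambda_*)$. Then, for every admissible pair, every trajectory of \eqref{so} satisfies
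$$\limsup_{t\to+\infty}\frac1t\ln\|x(t)-x^*\|\le-\sigma.$$
For some trajectory of a planar pair, the limit exists and equals $-\sigma$.
\end{theorem}

\begin{proof}
Let $\varepsilon(t):=|\gamma(t)-\gamma_*|+|\lambda(t)-\lambda_*|$, and form $d$, $\hat z$, $\omega$, $v$, $V$ and $s_\pm$ with the constants $\gamma_*,\lambda_*$. We have
$$\ddot x+\gamma_*\dot x+\lambda_*Rx=\varphi,\qquad\mbox{where }\|\varphi\|\le\varepsilon\,(\|\dot x\|+\|Rx\|)\le M\varepsilon\sqrt V$$
for some constant $M$. The computation \eqref{lyap} acquires the additional term $2\langle v,\varphi\rangle$, so $\dot V\le2(-\sigma+M\varepsilon)V$ almost everywhere. Therefore
\begin{equation}\label{pert}
V(t)\le V(0)\exp\Big(-2\sigma t+2M\int_0^t\varepsilon(s)\,ds\Big).
\end{equation}
Since the integral is $o(t)$, the first assertion follows.

Now take a planar pair for $\hat z$, and put $y_\pm:=\dot x-s_\mp x$. Then $\dot y_\pm=s_\pm y_\pm+\varphi$. Since $s_+\ne s_-$, there is a constant $K$, independent of the trajectory, such that $|\varphi|\le K\varepsilon(|y_+|+|y_-|)$. By \eqref{roots}, the function $Q:=|y_+|^2-|y_-|^2$ satisfies almost everywhere
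\begin{align*}
\dot Q&\ge-2\sigma Q+2d(\hat z)|y_-|^2-4K\varepsilon\big(|y_+|^2+|y_-|^2\big)\\
&=-(2\sigma+4K\varepsilon)Q+\big(2d(\hat z)-8K\varepsilon\big)|y_-|^2.
\end{align*}
Choose $t_0$ such that $4K\varepsilon\le d(\hat z)$ on $[t_0,+\infty)$. The equation is linear, so it has a solution on $[0,+\infty)$ with $y_+(t_0)=1$ and $y_-(t_0)=0$. For this solution $Q(t)\ge\exp(-2\sigma t-o(t))$, while \eqref{pert} gives $|y_+|+|y_-|\le\exp(-\sigma t+o(t))$. Hence
$$|s_+-s_-|\,|x|=|y_+-y_-|\ge\frac{Q}{|y_+|+|y_-|}\ge\exp(-\sigma t-o(t)),$$
which proves the second assertion.
\end{proof}

\begin{remark}\label{remold}
Theorem \ref{thvar} recovers the second order estimate $\|x(t)-x^*\|^2=O(e^{-t})$ of \cite{BCs}, with a strictly better exponent. Under the hypotheses made there, $\gamma$ and $\gamma/\lambda$ are nonincreasing, $\inf\gamma>2$ and $\inf\lambda>0$. Moreover, for some $\alpha\in(0,1)$ with $k_\alpha:=1+\mu-\ell-\ell^2/(4\alpha\mu)>0$, one has
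$$\frac{(1+2\mu)\lambda(t)}{k_\alpha}\le\gamma^2(t)-\gamma(t)\quad\mbox{and}\quad\gamma(t)-1\le\frac{2(1-\alpha)\mu\lambda(t)}{1+2\mu}.$$
Thus $\lambda$ is bounded, and both functions have positive limits $\gamma_*,\lambda_*$, which satisfy the same two inequalities.

From \eqref{Zineq}, $|1-z|\le1+|z|$ and $\ell|z|\le\alpha\mu+\ell^2|z|^2/(4\alpha\mu)$, we get $(1+2\mu)X\ge k_\alpha|z|^2+(1-\alpha)\mu$ on $Z$. With $\delta:=\gamma_*-1$, it follows that
$$\lambda_*X\ge\frac{\lambda_*^2(X^2+Y^2)}{\gamma_*\delta}+\frac\delta2>\frac\delta2.$$
Using this to bound $Y^2$ in \eqref{sign}, written for $\gamma_*,\lambda_*$, we find $S_\delta(z)\ge(2\lambda_*X/\delta-1)^2>0$. So $d<\gamma_*-1$ on $Z$, that is, $2\sigma>1$.
\end{remark}

We now optimize the constant parameters. It turns out that the single point $z_0$ from \eqref{z0} determines the answer.

\begin{theorem}\label{thtune}
Let $\lambda>0$ and $q:=\rho/\sqrt{L^2+\rho^2}$. The following statements hold.
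\begin{enumerate}
\item[(i)] Given $\gamma>0$, there exists $\eta>0$ with $\sigma(\eta,\gamma,\lambda)>0$ if and only if
\begin{equation}\label{damp}
\gamma^2>\frac{\lambda L^2}{L^2+\rho^2}.
\end{equation}
In this case one can take $\eta=2\rho^3/\big(L^2(L^2+3\rho^2)\big)$.
\item[(ii)] Let $L\ge\rho$, let \eqref{damp} hold, and put $d_0:=d(z_0)$. Then $\max_{\eta>0}\sigma(\eta,\gamma,\lambda)=(\gamma-d_0)/2$. The maximum is attained at
$$\eta=\frac{2\rho(1-\tau)}{L^2-\rho^2+2\tau\rho^2},\qquad\mbox{where }\tau=\frac{\lambda}{d_0^2+2\lambda q^2}.$$
\item[(iii)] Let $L\ge\rho$. Then
$$\max_{\eta,\gamma>0}\sigma(\eta,\gamma,\lambda)=\sigma_{\rm opt}:=\sqrt{\frac{\lambda q}2}\,\Big((1+q)^{1/3}-(1-q)^{1/3}\Big)^{3/2}.$$
The maximum is attained at $\gamma=2\sigma_{\rm opt}+\big(2\lambda^2q^2(1-q^2)/\sigma_{\rm opt}\big)^{1/3}$, with the step size from (ii).
\end{enumerate}
\end{theorem}

\begin{proof}
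Write $z_0=X_0+iY_0$, so that $X_0=|z_0|^2=q^2$ and $Y_0^2=q^2(1-q^2)$. Condition \eqref{damp} reads $\gamma^2>\lambda(1-q^2)$.

We start with an auxiliary inequality. Let $\delta>0$ satisfy $\delta^2\ge\lambda(1-q^2)$, and put $\tau:=\lambda/(\delta^2+2\lambda q^2)\in(0,1)$. Suppose that $\kappa^2-1+2\tau>0$, and choose the step size so that
\begin{equation}\label{mutau}
\mu=\frac{2(1-\tau)}{\kappa^2-1+2\tau}.
\end{equation}
We claim that
\begin{equation}\label{support}
X-\frac{\lambda Y^2}{\delta^2}\ge X_0-\frac{\lambda Y_0^2}{\delta^2}\qquad\forall z\in Z.
\end{equation}
Indeed, inserting $2\ell|z||1-z|\le\mu(\kappa^2|z|^2+|1-z|^2)$ into \eqref{Zineq} gives
$$2(1+\mu)X\ge\big(2-\mu(\kappa^2-1)\big)|z|^2+\mu\qquad\forall z\in Z,$$
with equality at $z_0$, because $(1+\kappa^2)q^2=1$. By \eqref{mutau}, the coefficient of $|z|^2$ equals $2\tau(1+\mu)$. Hence
$$X-X_0\ge\tau\big(|z|^2-|z_0|^2\big)\ge\tau(Y^2-Y_0^2)+2\tau q^2(X-X_0).$$
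As $1-2\tau q^2=\tau\delta^2/\lambda$, this is \eqref{support}.

(i) Necessity follows from \eqref{parab} at $z=z_0$. For sufficiency, take $\delta^2=\lambda(1-q^2)$. Then $\tau=1/(1+q^2)>1/2$, and \eqref{mutau} becomes $\mu=2/(\kappa^2(\kappa^2+3))$, which is the stated step size. Now \eqref{support} reads $Y^2\le(1-q^2)X$. Since $0\notin Z$, this forces $X>0$ on $Z$. Hence \eqref{damp} implies the right-hand side of \eqref{parab}.

(ii) By \eqref{z0}, we have $\sigma\le(\gamma-d_0)/2$ for every $\eta$. By \eqref{damp} and \eqref{sign}, $0<d_0<\gamma$. The identity $S_{d_0}(z_0)=0$ then gives $X_0>\lambda Y_0^2/d_0^2$, that is, $d_0^2>\lambda(1-q^2)$. As $\kappa\ge1$, we may apply \eqref{support} with $\delta=d_0$, and \eqref{mutau} is the stated step size. We obtain $S_{d_0}(z)\ge S_{d_0}(z_0)=0$, hence $d(z)\le d_0$, for all $z\in Z$.

(iii) By (i) and (ii), we have to maximize $\sigma_0:=(\gamma-d_0)/2$ over those $\gamma$ for which it is positive. By \eqref{sign}, two positive numbers $\sigma_0,d_0$ arise in this way, from $\gamma=2\sigma_0+d_0$, if and only if $S_{d_0}(z_0)=0$. This equation reads
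$$\lambda q^2=\sigma_0^2+\sigma_0d_0+\frac{\lambda^2Y_0^2}{d_0^2}.$$
The inequality between the arithmetic and the geometric mean gives
$$\sigma_0d_0+\frac{\lambda^2Y_0^2}{d_0^2}\ge3\Big(\frac{\sigma_0^2\lambda^2Y_0^2}4\Big)^{1/3},$$
with equality if and only if $d_0^3=2\lambda^2Y_0^2/\sigma_0$. Writing $\sigma_0^2=\lambda qr^3/2$ with $r>0$, we arrive at
$$r^3+3(1-q^2)^{1/3}r\le2q.$$
The left-hand side increases with $r$, and it equals $2q$ at $r=(1+q)^{1/3}-(1-q)^{1/3}$. Thus $\sigma_0\le\sigma_{\rm opt}$. Conversely, the numbers $\sigma_0=\sigma_{\rm opt}$ and $d_0=(2\lambda^2Y_0^2/\sigma_{\rm opt})^{1/3}$ satisfy the above equation, so the bound is attained.
\end{proof}

\begin{remark}
As $L/\rho\to\infty$, one has $\sigma_{\rm opt}\sim\frac{2\sqrt\lambda}{3\sqrt3}\cdot\frac{\rho^2}{L^2}$, and the optimal damping tends to $\sqrt{3\lambda}$. For fixed $\lambda$, therefore, no constant damping and step size improve on the order $\rho^2/L^2$ of the first order system.
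\end{remark}

We end with the second order counterpart of Theorem \ref{thco1}.

\begin{theorem}\label{thco2}
Theorems \ref{th2} and \ref{thvar} remain true for the class of admissible pairs with a $1/L$-cocoercive $B$, provided that $Z$ is replaced by $Z'$ in the definitions of $\sigma$, $\omega$ and $\Theta$, and \eqref{step} is replaced by $\eta(L-\rho)<4$. In particular, the resulting upper estimates hold for problem \eqref{opt}.
\end{theorem}

\begin{proof}
This class is closed under products and contains a planar pair for each $z\in Z'$. By the proof of Theorem \ref{thco1}, it satisfies Lemma \ref{planar} with $Z'$. The set $Z'$ is compact, and it contains the nonreal point used in the proof of Lemma \ref{disc}, since $0\in D'$. Hence the proofs of Lemma \ref{disc} and of Theorems \ref{th2} and \ref{thvar} apply, with Theorem \ref{thco1} in place of Theorem \ref{th1}(ii).
\end{proof}

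\end{document}
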